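# High Dimensional Non-Gaussian DAG Selection When the Model Is Wrong

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear non-Gaussian acyclic models in which each of the $p$ equations carries a perturbation. The perturbations may be nonlinear in all variables and may involve hidden ones. Their total size is measured by a sum of squares $\Delta$. We assume a fixed in-degree bound for the linear part, bounded moments, well-conditioned small covariance submatrices, and for each error a higher-order cumulant bounded away from zero.

We give an estimator of the coefficient matrix whose squared Frobenius error is of order $\Delta+p\log(p)/n$ once $n$ exceeds a constant multiple of $\log p$. This rate is minimax optimal. The estimator does not know $\Delta$, needs no faithfulness condition, and allows hubs.

In particular, suppose that $k$ equations are arbitrary, subject to acyclicity and the moment and covariance bounds, and that the nonzero coefficients of the others are at least $b\le 1$ in magnitude. Then $O(b^{-2}\log p)$ observations determine all but $O(k/b^2)$ parent sets. In the worst case, no sample size improves the order of this count.

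## 1 Introduction

In a linear structural equation model with independent non-Gaussian errors, the observational distribution determines the causal DAG (Shimizu et al., 2006). The manuscript *High Dimensional Non-Gaussian DAG Selection* (2017), whose method is published in Wang and Drton (2020), shows that a causal ordering can be learned with more variables than observations if the in-degree is at most $J$. The method finds one root after another using a moment statistic $\tau$. Oh, Han and Park (2025) obtain the optimal sample size $J\log(p/J)$ for sub-Gaussian errors.

Among thousands of equations, however, some will be wrong, and the damage need not stay local. One variable that depends nonlinearly on all the others can disturb the moment identities at every node. Section 9 gives an example in which one nonlinear equation makes the root search reverse $p-2$ edges. It also shows that under the Gaussian equal-variance assumption, one wrong equation can leave the direction of every edge undetermined.

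We show that with non-Gaussian errors the damage can be kept proportional to the misspecification, with a constant that does not depend on $p$. Under conditions (C1)–(C4) below, we prove the following.

1. For fixed $J$, the coefficient matrix can be estimated with squared Frobenius error $O(\Delta+p\log(p)/n)$, and this is optimal (Theorems 3 and 5).
2. For fixed $J$ and minimum edge strength $b$, each arbitrary equation costs $O(b^{-2})$ parent sets, and this is also optimal. The number of arbitrary equations may be proportional to $p$, and their in-degrees are unrestricted.
3. For fixed $J$ and $b$ and bounded coefficients, all but $o(p)$ parent sets are recovered whenever the data distribution is within Kullback–Leibler divergence $o(p)$ of the model (Corollary 1).
4. If the full covariance matrix has eigenvalues bounded below, a slower rate holds with constants polynomial in $J$ (Theorem 4).

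The closest earlier guarantee is that of Wang and Drton (2020, Section 3.3). It allows misspecification provided *every* moment up to a given order is close to that of a strongly parentally faithful model. One nonlinear equation can violate this requirement.

Other work keeps the equations linear and models the confounding (Tashiro et al., 2014; Wang and Drton, 2023; Tramontano et al., 2024), or weakens independence in a specified way (Mesters et al., 2026). Dai et al. (2024) learn local structure within a correct linear model. Schultheiss and Bühlmann (2024) ask which effects on a given target are well specified. Buchholz and Schölkopf (2024) treat independent component analysis with a small nonlinear perturbation of the mixing. We know of no earlier bound that is proportional to an unrestricted misspecification uniformly in the dimension.

The main tool is Lemma 2, a Bessel-type inequality for cumulants. Its proof borrows the idea of bounding a bias by mutual information, one coordinate at a time (Russo and Zou, 2016; Bu et al., 2020). Our statistic combines $\tau$ with the rank-one structure of cumulant slices used by Cardoso and Souloumiac (1993).

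## 2 Notation

Let $V=\{1,\dots,p\}$ with $p\ge2$. We observe $n$ independent copies of a centered vector $Y$ with covariance $\Sigma$. Write $\langle X,Z\rangle=\mathbb E(XZ)$, $\|\cdot\|_q$ for the $L^q$ norm, and $|\cdot|$ for the Euclidean norm.

For $C\subseteq V\setminus\{v\}$, let $\beta_{v.C}\in\mathbb R^p$ be the population coefficients of $Y_v$ regressed on $Y_C$, padded with zeros. Put
$$Y_{v.C}=Y_v-\beta_{v.C}^TY,\qquad R_{v.C}=Y_{v.C}/\|Y_{v.C}\|_2 .$$

Joint cumulants are denoted by $\operatorname{cum}$, and $Z^{[j]}$ means that the argument $Z$ is repeated $j$ times. For $r\le K$, the moment–cumulant formula and Hölder's inequality give
$$|\operatorname{cum}(Z_1,\dots,Z_r)|\le c_K\|Z_1\|_2\prod_{j=2}^r\|Z_j\|_{2K}. \tag{1}$$

A *linear approximation* to $Y$ consists of an ordering $\prec$ of $V$, a matrix $B=(\beta_{vu})$ with $\beta_{vu}=0$ unless $u\prec v$, and mutually independent centered variables $\varepsilon_v$ defined jointly with $Y$. Let $\beta_v$ be row $v$ of $B$ and $\operatorname{pa}(v)$ its support. Define $\zeta$ by
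$$Y_v=\sum_{u\in\operatorname{pa}(v)}\beta_{vu}Y_u+\varepsilon_v+\zeta_v. \tag{2}$$
The dependence of $\zeta$ on $Y$ and $\varepsilon$ is unrestricted. The *misspecification* is
$$\Delta=\sum_v d_v^2,\qquad d_v^2=\mathbb E(\zeta_v^2)+\max_{u\prec v}\langle\varepsilon_v,Y_u\rangle^2 ,$$
where an empty maximum is zero. The second term of $d_v^2$ charges for feedback. It vanishes when each error is independent of the earlier variables.

For constants $J\ge1$, $K\ge3$, $M\ge1$ and $\lambda,\kappa>0$, we assume:

- **(C1)** $|\operatorname{pa}(v)|\le J$ for all $v$.
- **(C2)** Principal submatrices of $\Sigma$ with at most $2J+1$ rows have all eigenvalues at least $\lambda$.
- **(C3)** $\|Y_v\|_{2K}\le M$ and $\|\varepsilon_v\|_{2K}\le M$ for all $v$.
- **(C4)** For each $v$, there is an $r\in\{3,\dots,K\}$ with $|\operatorname{cum}(\varepsilon_v^{[r]})|\ge\kappa$.

Our results apply to every linear approximation that meets these conditions.

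**Example 1 ($k$ arbitrary equations).** Suppose $Y_v=f_v(Y_{\prec v},H)$ for $v$ in an unknown set $V_0$ of size $k$. Here the $f_v$ are arbitrary, and $H$ is hidden and independent of the errors. Suppose the other equations satisfy (2) with $\zeta_v=0$.

For $v\in V_0$, set $\beta_v=0$ and let $\varepsilon_v$ be an artificial variable that satisfies (C3) and (C4) and is independent of everything else. Then $\Delta\le2M^2k$. Nodes with Gaussian errors or more than $J$ parents can simply be counted in $V_0$.

**Constants.** We write $x\lesssim y$ if $x\le cJ^{c'}y$, where $c$ depends only on $(K,M,\lambda,\kappa)$ and $c'$ only on $K$. The letter $A$ denotes constants that depend only on $(J,K,M,\lambda,\kappa)$, and its value may change between occurrences.

Let $\sigma_v=\|\varepsilon_v\|_2$, and put
$$e_v=\varepsilon_v/\sigma_v,\qquad \kappa_{v,r}=\operatorname{cum}(e_v^{[r]}),\qquad a_{uv}=\langle Y_u,e_v\rangle.$$
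By (1) and (C4), $1/\sigma_v\lesssim1$, so $\|e_v\|_{2K}\lesssim1$. Bessel's inequality gives $\sum_va_{uv}^2\le M^2$.

Call $Z=w^TY$ *short* if $\|Z\|_2\le1$ and $w$ has at most $2J+1$ nonzero entries. Then $\sum_t|w_t|\lesssim1$ and $\|Z\|_{2K}\lesssim1$. Regression sets always satisfy $|C|\le J$, so
$$\sqrt\lambda\le\langle Y_v,R_{v.C}\rangle=\|Y_{v.C}\|_2\le M,\qquad|\beta_{v.C}|\le M/\sqrt\lambda. \tag{3}$$

## 3 Parameter and Test Statistic

For $R=R_{v.C}$, define
$$\tau^{(r)}_{v.C\to ut}=\operatorname{cum}(R^{[r-2]},Y_u,Y_t)-\operatorname{cum}(R^{[r]})\langle R,Y_u\rangle\langle R,Y_t\rangle,$$
$$T(v,C)=\max_{3\le r\le K}\ \max_{u,t\in V}\big|\tau^{(r)}_{v.C\to ut}\big| .$$
The parameter is bilinear in $(Y_u,Y_t)$. For $r=3,4$, putting $R$ in place of $Y_t$ gives the Wang–Drton parameter of the standardized residual. The second free index lets us drop their requirement that $C$ contain no descendant of $v$.

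**Theorem 1.** *Assume (C1)–(C4). There are numbers $\omega_v\ge0$ with $\sum_v\omega_v^2\le A\Delta$ such that, for every $v$:*

*(1) $T(v,\operatorname{pa}(v))\le A\omega_v$.*

*(2) For every $C\subseteq V\setminus\{v\}$ with $|C|\le J$,*
$$|\beta_{v.C}-\beta_v|\le A\{T(v,C)+\omega_v\}.$$

When $\Delta=0$, every wrong regression has a score at least proportional to its coefficient error. No exceptional set of edge weights is excluded, and (C4) is the only non-Gaussianity needed. The next two sections prove the theorem.

## 4 Cumulants involving one error

We first collect the misspecification into one random vector of controlled length.

**Lemma 1.** *There are a random vector $\xi$ with $\mathbb E|\xi|^2\lesssim\Delta$ and fixed vectors $h_u$ with $|h_u|\le M$ such that*
$$Y_u=\sum_ta_{ut}e_t+h_u^T\xi\qquad(u\in V).$$

*Proof.* Let $U_1,\dots,U_d$, with $d\le p$, be any orthonormal basis of $\mathcal Y=\operatorname{span}(Y_1,\dots,Y_p)$. Write $Y_u=h_u^TU$ and set $\xi_j=U_j-\sum_t\langle U_j,e_t\rangle e_t$. The displayed identity follows, and
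$$\mathbb E|\xi|^2=d-\sum_{j,t}\langle U_j,e_t\rangle^2\le\sum_t\Big(1-\sum_j\langle U_j,e_t\rangle^2\Big)=\sum_t\operatorname{dist}(e_t,\mathcal Y)^2.$$
By (2), $e_t+\zeta_t/\sigma_t\in\mathcal Y$. So the last sum is at most $\sum_td_t^2/\sigma_t^2$. ∎

In a correct model, $Y$ is the sum of a multiple of $e_v$ and a vector independent of $e_v$. We measure the failure of this property by
$$\rho_v=d_v+\max_{3\le r\le K}\ \max_{u_2,\dots,u_r\in V}\Big|\operatorname{cum}(e_v,Y_{u_2},\dots,Y_{u_r})-\kappa_{v,r}\prod_{j=2}^ra_{u_jv}\Big|.$$

**Lemma 2.** $\ \sum_v\rho_v^2\lesssim\Delta$.

Each $v$ takes its own maximum over up to $p^{K-1}$ tuples, yet the bound has no factor depending on $p$.

*Proof.* For probability measures $P,Q$ and a function $F$,
$$\int|F|\,d|P-Q|\le\operatorname{KL}(P\|Q)^{1/2}\big(\|F\|_{L^2(P)}+\|F\|_{L^2(Q)}\big). \tag{4}$$
To see this, factor the difference of the densities as a difference of squares and apply Cauchy–Schwarz. Then use $\int(\sqrt{dP}-\sqrt{dQ})^2\le\operatorname{KL}(P\|Q)$.

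*Step 1: a bound on total information.* Let $G$ be a standard normal vector of the same dimension as $\xi$, independent of everything else. Mutual information satisfies
$$I(e;\xi+G)\le I(\xi;\xi+G)\le\mathbb E\operatorname{KL}\{N(\xi,\mathrm{Id})\,\|\,N(0,\mathrm{Id})\}=\tfrac12\mathbb E|\xi|^2.$$

For $S\subseteq V\setminus\{v\}$, put $I_v(S)=I\big(e_v;(\xi+G,e_S)\big)$. Let $\mathbb E_q$ average over a random $S$ that contains each $t\ne v$ independently with probability $q$. Define
$$\iota_v=\int_0^1\mathbb E_qI_v(S)\,dq.$$

Take any ordering of $V$, and let $S_v$ be the set of predecessors of $v$. The chain rule and the independence of the errors give $\sum_vI_v(S_v)=I(e;\xi+G)$. Now order $V$ by independent uniform labels on $[0,1]$. Given that $v$ has label $q$, the set $S_v$ has the law used in $\mathbb E_q$. Averaging yields
$$\sum_v\iota_v=I(e;\xi+G)\lesssim\Delta. \tag{5}$$

*Step 2: covariances with some errors deleted.* Put
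$$W_u(S)=\sum_{t\in S}a_{ut}e_t+h_u^T\xi.$$
Rosenthal's inequality gives $\|\sum_{t\in S}a_{ut}e_t\|_{2K}\lesssim1$ for every $S\subseteq V$. Taking $S=V$ and using Lemma 1 shows that $\|h_u^T\xi\|_{2K}\lesssim1$.

Fix $v$, a set $S\not\ni v$, integers $j,m\ge1$ with $j+m\le K$, and nodes $u_1,\dots,u_m$. With $G'$ an independent copy of $G$, define
$$\Psi=\mathbb E_{G'}\prod_{l=1}^m\Big\{\sum_{t\in S}a_{u_lt}e_t+h_{u_l}^T(\xi+G+\mathrm iG')\Big\}.$$
This is a function of $(\xi+G,e_S)$.

The law of $G+\mathrm iG'$ is invariant under multiplication by complex numbers of modulus one. Homogeneous polynomials of positive degree in this vector therefore have mean zero, and $\mathbb E(\Psi\mid e,\xi)=\prod_lW_{u_l}(S)$.

Apply (4) to $F=e_v^j\Psi$. Take $P$ to be the joint law of $e_v$ and $(\xi+G,e_S)$, and $Q$ the product of these two marginals. Both $L^2$ norms are $\lesssim1$ by Jensen's and Hölder's inequalities. Hence
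$$\Big|\operatorname{Cov}\Big(e_v^j,\prod_lW_{u_l}(S)\Big)\Big|\lesssim I_v(S)^{1/2}. \tag{6}$$

*Step 3: restoring the deleted errors.* Let
$$f(q)=\mathbb E_q\operatorname{Cov}\Big(e_v^j,\prod_lW_{u_l}(S)\Big).$$
Each term of the expanded product involves at most $m$ indicators $1\{t\in S\}$. So $f$ is a polynomial of degree at most $m$. Expansion in Legendre polynomials gives $f(1)^2\le(m+1)^2\int_0^1f^2$, and (6) gives $\int_0^1f^2\lesssim\iota_v$.

At $q=1$ we have $W_u(S)=W_u:=Y_u-a_{uv}e_v$. Thus, uniformly in all the indices,
$$|\operatorname{Cov}(e_v^j,W_{u_1}\cdots W_{u_m})|\lesssim\iota_v^{1/2}. \tag{7}$$

*Step 4: cumulants.* Let $e_v'$ be a copy of $e_v$ independent of $W$. The moments of $(e_v,W)$ and $(e_v',W)$ up to order $K$ are $\lesssim1$. By (7), they differ by $\lesssim\iota_v^{1/2}$.

The cumulant in the definition of $\rho_v$ is a fixed polynomial in the moments of $(e_v,W)$ and the numbers $a_{u_jv}$. At the moments of $(e_v',W)$, this polynomial equals $\kappa_{v,r}\prod_ja_{u_jv}$, because mixed cumulants of independent variables vanish. So $\rho_v\lesssim d_v+\iota_v^{1/2}$, and (5) completes the proof. ∎

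Next we replace $e_v$ by the observable residual $X_v=R_{v.\operatorname{pa}(v)}$.

**Lemma 3.** *We have $\|X_v-e_v\|_2\lesssim d_v$ and $|\beta_{v.\operatorname{pa}(v)}-\beta_v|\lesssim d_v$. For $3\le r\le K$ and short $Z_2,\dots,Z_r$,*
$$\Big|\operatorname{cum}(X_v,Z_2,\dots,Z_r)-\kappa_{v,r}\prod_{j=2}^r\langle X_v,Z_j\rangle\Big|\lesssim\rho_v. \tag{8}$$
*Moreover, $T(v,\operatorname{pa}(v))\lesssim\rho_v$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of $Y_{\operatorname{pa}(v)}$. By (C2), $\|\Pi\varepsilon_v\|_2^2\le Jd_v^2/\lambda$. The first two claims follow from
$$Y_{v.\operatorname{pa}(v)}-\varepsilon_v=\zeta_v-\Pi\zeta_v-\Pi\varepsilon_v,\qquad(\beta_{v.\operatorname{pa}(v)}-\beta_v)^TY=\Pi(\varepsilon_v+\zeta_v),$$
together with $\|X_v-e_v\|_2\le2\|Y_{v.\operatorname{pa}(v)}-\varepsilon_v\|_2/\sigma_v$.

By multilinearity, (8) holds with $e_v$ in place of $X_v$. By (1), substituting $X_v$ changes both terms by $\lesssim d_v$.

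For the last claim, apply (8) twice: once with every $Z_j=X_v$, and once with two of them replaced by $Y_u/M$ and $Y_t/M$. ∎

Together with (3), the lemma gives a crude bound for every $v$ and $C$:
$$|\beta_{v.C}-\beta_v|\lesssim1+d_v. \tag{9}$$

## 5 Pairwise decision

We now compare a candidate residual with one true residual.

**Lemma 4.** *There is a constant $c_1>0$, with $1/c_1\lesssim1$, for which the following holds. Fix $v$, $C$ and $\gamma\in(0,1]$. Assume that some node $u$ satisfies*

1. *$u=v$, or $u\in C$, or $v\in\operatorname{pa}(u)$;*
2. *$|\langle R_{v.C},X_u\rangle|\ge\gamma$;*
3. *$\rho_u\le c_1\gamma^{K-2}$.*

*Then $|\beta_{v.C}-\beta_v|\lesssim\gamma^{2-K}\{T(v,C)+\rho_v\}$.*

*Proof.* Write $R=R_{v.C}$, $T=T(v,C)$ and $\cos\theta=\langle R,X_u\rangle$, with $\theta\in[0,\pi]$. We claim that
$$\gamma^{K-2}\sin\theta\lesssim T+\rho_u. \tag{10}$$

We may assume $\sin\theta>0$. Put $Z=(X_u-R\cos\theta)/\sin\theta$. Then $\|Z\|_2=1$, $\langle R,Z\rangle=0$ and $\langle X_u,Z\rangle=\sin\theta$. The sets $\{v\}\cup C$ and $\{u\}\cup\operatorname{pa}(u)$ intersect, so $Z$ is short.

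Choose $r$ with $|\kappa_{u,r}|\ge\kappa/M^K$, and evaluate $\operatorname{cum}(R^{[r-2]},Z,X_u)$ in two ways. Since $\tau$ is bilinear and $\langle R,Z\rangle=0$, its absolute value is $\lesssim T$. By (8), it differs from $\kappa_{u,r}\cos^{r-2}\theta\,\sin\theta$ by $\lesssim\rho_u$. This proves (10).

Suppose $u=v$. The residuals $Y_{v.C}$ and $Y_{v.\operatorname{pa}(v)}$ are the projections of $Y_v$ onto the lines spanned by $R$ and $X_v$. These two projections differ by $\sin\theta$ in operator norm. Condition (C2) then gives
$$|\beta_{v.C}-\beta_{v.\operatorname{pa}(v)}|\le M\sin\theta/\sqrt\lambda.$$
The conclusion follows from (10) and Lemma 3.

Suppose $u\ne v$. If $u\in C$, then $\langle Y_u,R\rangle=0$ and $\langle Y_u,X_u\rangle\ge\sqrt\lambda$. If $v\in\operatorname{pa}(u)$, then $\langle Y_v,X_u\rangle=0$ and $\langle Y_v,R\rangle\ge\sqrt\lambda$. In either case $\sin\theta\ge\sqrt\lambda/M$.

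So (10) gives $\gamma^{K-2}\le c_2(T+\rho_u)$ with $c_2\lesssim1$. Taking $c_1=1/(2c_2)$, we get $1\lesssim\gamma^{2-K}T$. The conclusion now follows from (9). ∎

It remains to find such a $u$ for every $C$, outside a set of at most $A\Delta$ nodes $v$.

*Proof of Theorem 1.* Let $\delta>0$ be a constant to be chosen below, and put $D=\{u:\rho_u>\delta\}$. Write $u\rightsquigarrow t$ if $|a_{tu}|>\delta$. Let $D^*$ be the set of nodes from which $D$ can be reached in at most $J$ such steps, including $D$ itself.

For each $t$, at most $M^2/\delta^2$ nodes $u$ satisfy $u\rightsquigarrow t$. Hence
$$|D^*|\le(1+M^2/\delta^2)^J\,\delta^{-2}\sum_u\rho_u^2.$$
Set $\omega_v=\rho_v+1\{v\in D^*\}$. By Lemma 2, $\sum_v\omega_v^2\le A\Delta$.

*Statement (1)* is contained in Lemma 3.

*Statement (2).* For $v\in D^*$, use (9). Let $v\notin D^*$, put $F=\{v\}\cup C$, and write $R_{v.C}=\sum_{t\in F}w_tY_t$. By (3), $w_v\ge1/M$.

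Let $F'$ consist of $v$ and the nodes reachable from $v$ by $\rightsquigarrow$ steps inside $F$. At most $J$ steps are needed to reach any of them, so $\rho_u\le\delta$ for all $u\in F'$.

Take $u\in F'$ and $t\in F$. If $t\notin F'$, then $|a_{tu}|\le\delta$. If $t\prec u$, then $|a_{tu}|\le d_u/\sigma_u\lesssim\delta$. In both cases Lemma 3 gives $|\langle Y_t,X_u\rangle|\lesssim\delta$. Therefore
$$\Big|\langle R_{v.C},X_u\rangle-\sum_{t\in F',\,t\succeq u}w_t\langle Y_t,X_u\rangle\Big|\lesssim\delta\qquad(u\in F'). \tag{11}$$

The sums in (11) form a triangular system in $w_{F'}$ of size at most $J+1$. Its diagonal entries are at least $\sqrt\lambda$, and all its entries are at most $M$ in magnitude. Back substitution bounds its inverse in terms of $(J,M,\lambda)$ alone. Since $w_v\ge1/M$, one of the sums has magnitude at least $2\gamma$, where $\gamma\in(0,1]$ depends only on $(J,M,\lambda)$.

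Choose $\delta\le c_1\gamma^{K-2}$ so small that the error in (11) is at most $\gamma$. The corresponding node $u$ satisfies the three assumptions of Lemma 4, which gives the claim. ∎

## 6 Algorithm

Each node is treated separately, so no decision depends on an earlier one.

**Algorithm 1: Nodewise parent selection.** The inputs are the data, $J$ and $K$.

1. Form $\ell=\lceil8(K+2)\log p\rceil$ disjoint blocks of $\lfloor n/\ell\rfloor$ observations. Estimate each required moment of degree $2,\dots,K$ by the median of its block averages. Set first moments to zero.
2. For each $v$ and each $C\subseteq V\setminus\{v\}$ with $|C|\le J$, compute the plug-in values $\hat\beta_{v.C}$ and $\hat T(v,C)$. If the estimated covariance of $\{v\}\cup C$ is not positive definite, set these to $0$ and $\infty$.
3. Choose $\hat C_v\in\arg\min_C\hat T(v,C)$. Return the matrix $\hat B$ with rows $\hat\beta_v=\hat\beta_{v.\hat C_v}$.

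For fixed $J$ and $K$, this takes $O(np^{J+3})$ operations.

## 7 Algorithm Correctness

**Lemma 5.** *Assume that all moments of degree $2,\dots,K$ are estimated to within $\eta\le\min\{1,\lambda/(2J+2)\}$. Then, for all $v$ and $C$,*
$$|\hat\beta_{v.C}-\beta_{v.C}|\lesssim\eta,\qquad|\hat T(v,C)-T(v,C)|\lesssim\eta.$$

*Proof.* Let $F=\{v\}\cup C$ and $\Theta=\Sigma_{FF}^{-1}$. The matrices $\Sigma_{FF}$ and $\hat\Sigma_{FF}$ have eigenvalues in $[\lambda/2,(J+1)(M^2+1)]$. Their inverses differ by at most $2(J+1)\eta/\lambda^2$ in operator norm.

The regression coefficients are $-\Theta_{Cv}/\Theta_{vv}$, and the coefficient vector of $R_{v.C}$ is $w=\Theta_{Fv}/\sqrt{\Theta_{vv}}$. Both therefore change by $\lesssim\eta$.

By multilinearity, each $\tau$ is a sum of $\lesssim1$ products of moments and entries of $w$. The number of factors in a product is bounded in terms of $K$. Each factor is $\lesssim1$ and changes by $\lesssim\eta$. ∎

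**Theorem 2.** *Assume (C1)–(C4) and the moment accuracy in Lemma 5. Then $|\hat\beta_v-\beta_v|\le A(\omega_v+\eta)$ for every $v$.*

*Proof.* Since $\hat T(v,\hat C_v)\le\hat T(v,\operatorname{pa}(v))$, Lemmas 3 and 5 give
$$T(v,\hat C_v)\lesssim\rho_v+\eta. \tag{12}$$
Apply Theorem 1(2), and then Lemma 5 again. ∎

## 8 High Dimensional Consistency

**Theorem 3.** *Assume (C1)–(C4) and $n\ge A\log p$. With probability at least $1-1/p$, both statements below hold.*

*(1) The estimation error satisfies*
$$\|\hat B-B\|_F^2\le A\Big(\Delta+\frac{p\log p}{n}\Big).$$

*(2) Suppose that the nonzero entries of $B$ have magnitude at least $b\in(0,1]$ and that $n\ge Ab^{-2}\log p$. Then $\{u:|\hat\beta_{vu}|>b/2\}=\operatorname{pa}(v)$ for all but at most $A\Delta/b^2$ nodes $v$.*

*In Example 1, both hold with $k$ in place of $\Delta$.*

*Proof.* There are at most $p^{K+1}$ monomials to estimate, and each has variance at most $M^{2K}$. By Chebyshev's inequality, a block average is within $\eta=2M^K\sqrt{2\ell/n}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median misses this accuracy with probability at most $e^{-\ell/8}\le p^{-K-2}$.

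A union bound and Theorem 2 show that, with probability at least $1-1/p$,
$$|\hat\beta_v-\beta_v|\le A\big(\omega_v+\sqrt{\log(p)/n}\big)\quad\text{for all }v.$$
Squaring and summing proves (1). Under the sample size in (2), thresholding succeeds whenever $A\omega_v<b/4$. Markov's inequality bounds the number of remaining nodes. ∎

The guarantee can also be stated without a coupling of $Y$ and $\varepsilon$. Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

**Corollary 1.** *Let $Y\sim P$ be centered and satisfy (C2) and the first bound in (C3). Let $P_0$ be an exact linear acyclic model whose matrix $B$ satisfies (C1) and whose error laws $Q_v$ satisfy the second bound in (C3) and (C4). Then Theorem 3 applies to $B$, with the following bounds on $\Delta$.*

*(1) If $\mathcal W_2^2(\nu,Q_v)\le\Lambda\operatorname{KL}(\nu\|Q_v)$ for all $\nu$ and $v$, then $\Delta\le\Lambda\operatorname{KL}(P\|P_0)$.*

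*(2) If all $|\beta_{vu}|\le M$, then $\Delta\le A\sqrt{p\operatorname{KL}(P\|P_0)}$.*

The hypothesis in (1) holds for densities $e^{-\phi}$ with $\phi''\ge2/\Lambda$ (Otto and Villani, 2000).

*Proof.* We couple sequentially, as in Talagrand (1996). Let $\nu_v$ be the conditional law of $Y_v-\beta_v^TY$ given $Y_{\prec v}$. Construct $\varepsilon_v$ from $Y_{\preceq v}$ and fresh randomness by the quantile coupling of $\nu_v$ and $Q_v$.

Given the earlier variables and errors, $\varepsilon_v$ has law $Q_v$. So the errors are independent, the feedback terms vanish, and $d_v^2=\mathbb E\mathcal W_2^2(\nu_v,Q_v)$. The chain rule gives $\sum_v\mathbb E\operatorname{KL}(\nu_v\|Q_v)=\operatorname{KL}(P\|P_0)$, which proves (1).

For (2), leaving the common mass in place shows that $\mathcal W_2^2(\nu,Q)\le2\int x^2\,d|\nu-Q|$. The fourth moments of $Y_v-\beta_v^TY$ and $\varepsilon_v$ are at most $A$. By (4) and Cauchy–Schwarz,
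$$d_v^2\le A\{\mathbb E\operatorname{KL}(\nu_v\|Q_v)\}^{1/2}.$$
Sum over $v$ and use Cauchy–Schwarz again. ∎

Only the proof of Theorem 1 introduced constants that grow faster than polynomially in $J$. Under the eigenvalue assumption of the 2017 manuscript, that argument can be replaced, at the price of a slower rate.

**Theorem 4.** *Assume (C1), (C3), (C4) and $\Delta\le p$, and that all eigenvalues of $\Sigma$ are at least $\lambda$. There is a constant $A_J\lesssim1$, thus polynomial in $J$, such that if $n\ge A_J\log p$, then with probability at least $1-1/p$,*
$$\frac1p\|\hat B-B\|_F^2\le A_J\Big(\frac\Delta p+\frac{\log p}n\Big)^{1/(2K-3)}.$$

*Proof.* Write $X_u=\sum_vx_{uv}Y_v$, and set
$$\tilde Y=\Sigma^{-1}Y,\qquad\tilde e_v=\sum_ux_{uv}e_u,\qquad L_v=\sum_u|x_{uv}|.$$
Then $\sum_vL_v\lesssim p$, and $\langle\tilde Y_v,w^TY\rangle=w_v$ for all $w$.

Use the basis $U=\Sigma^{-1/2}Y$ in Lemma 1. Splitting $\tilde Y_v-\tilde e_v$ along the span of the errors and its orthogonal complement gives
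$$\|\tilde Y_v-\tilde e_v\|_2^2=\sum_u\langle\tilde Y_v,e_u-X_u\rangle^2+\|(\Sigma^{-1/2}\xi)_v\|_2^2.$$
The Gram matrix of $\tilde Y$ has norm at most $1/\lambda$. By Lemmas 1 and 3, these quantities therefore sum over $v$ to $\lesssim\Delta$.

Fix $L\ge1$ and put $\gamma=1/(4ML)$. Choose $\delta\le c_1\gamma^{K-2}$ so that $\rho_u\le\delta$ implies $\|X_u-e_u\|_2\le\gamma$. This is possible with $1/\delta\lesssim L^{K-2}$. Call $v$ exceptional if any of the following holds:

- $\|\tilde Y_v-\tilde e_v\|_2>1/(2M)$;
- $L_v>L$;
- $v\in\{u\}\cup\operatorname{pa}(u)$ for some $u$ with $\rho_u>\delta$.

The number of exceptional nodes is $\lesssim L^{2K-4}\Delta+p/L$.

For any other $v$ and any $C$,
$$\frac1M\le\langle\tilde Y_v,R_{v.C}\rangle\le\frac1{2M}+\sum_u|x_{uv}|\,|\langle e_u,R_{v.C}\rangle|.$$
So some $u$ with $v\in\{u\}\cup\operatorname{pa}(u)$ has $|\langle e_u,R_{v.C}\rangle|\ge2\gamma$. This node satisfies the assumptions of Lemma 4.

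Work on the moment event from the proof of Theorem 3. By Lemmas 4 and 5 and (12), nonexceptional nodes satisfy $|\hat\beta_v-\beta_v|\lesssim L^{K-2}(\rho_v+\eta)$. For exceptional nodes use (9) and Lemma 5. With $z=\Delta/p+\log(p)/n\le2$, we obtain
$$p^{-1}\|\hat B-B\|_F^2\lesssim L^{2K-4}z+1/L.$$
Take $L=(2/z)^{1/(2K-3)}$. ∎

## 9 Lower bounds

Let $g$ have the Gumbel density $\exp(-x-e^{-x})$, and let $e^*$ be its standardization. Then $e^*$ has third cumulant greater than $1$ and location Fisher information $\pi^2/6$.

**Theorem 5.** *Let $\lambda\le1/20$, $\kappa\le1$ and $M\ge2\|e^*\|_{2K}$.*

*(1) Let $p\ge8$, $n\ge\log p$ and $\Delta_0\ge0$. For every estimator, there are a distribution and a linear approximation satisfying (C1)–(C4), with $\Delta\le\Delta_0$, under which*
$$\|\hat B-B\|_F^2\ge A^{-1}\{\Delta_0+p\log(p)/n\}$$
*with probability at least $1/8$.*

*(2) Let $b\in(0,1]$ and $k(b^{-2}+2)\le p$. There are two models as in Example 1 that satisfy (C1)–(C4), have all nonzero coefficients equal to $b$, and generate the same distribution. Their parent sets differ at $k\lfloor b^{-2}\rfloor$ nodes whose equations are exact in both. Hence, for every $n$, any estimator gets at least $k/(4b^2)$ of these sets wrong with probability at least $1/2$ under one of the two models.*

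*Proof.* All errors below are copies of $e^*$.

*Statement (1).* It suffices to obtain each of the two terms separately. If $Y=\varepsilon$, then $B=0$ is an approximation with $\Delta=0$. The matrix with the single entry $\beta_{21}=\sqrt{\Delta_0}$ is an approximation with $\Delta=\Delta_0$. For one of them, the loss is at least $\Delta_0/4$ with probability at least $1/2$.

For the second term, take $N=\lfloor p/2\rfloor$ roots and $N$ children $Y_v=bY_{j_v}+\varepsilon_v$, leaving any remaining node isolated. Choose the parents $j_v$ independently and uniformly among the roots. If $b^2\le1/(2J+1)$, then (C2) holds with $\lambda=1/3$.

Shifting the law of $g$ by $s$ gives divergence $s-1+e^{-s}$ from the unshifted law. Comparing with the model in which $v$ has no parent therefore gives
$$I(j_v;\text{data})\le n\big\{\mathbb Ee^{-b(g-\mathbb Eg)}-1\big\}\le Anb^2.$$

Take $b^2=\log(p)/(A'n)$, with $A'\ge2J+1$ large enough that this is at most $(\log N)/4$. By Fano's inequality, every decoder of $j_v$ errs with probability at least $1/4$.

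Decode $j_v$ by the candidate row nearest to $\hat\beta_v$. Each decoding error contributes at least $b^2/2$ to the loss. With probability at least $1/8$, there are at least $N/8$ such errors. This holds on average over the parents, so it holds for some fixed choice of them.

*Statement (2).* Let $m=\lfloor b^{-2}\rfloor$. Take a root $Y_s$ and a set $S$ of $m$ children $Y_v=bY_s+\varepsilon_v$. Generate one more variable $Y_{s'}$ as a fresh draw from the conditional law of $Y_s$ given $Y_S$. This is the only arbitrary equation.

The joint law is invariant under exchanging $s$ and $s'$. It therefore also arises from a model in which $s'$ is the parent of all of $S$ and $s$ has the arbitrary equation. Take $k$ independent copies of this block, and make the remaining nodes isolated.

Only (C2) needs checking. Let $\psi$ be the derivative in $y_s$ of the log density of $(Y_s,Y_S)$. Independence of the errors gives
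$$\mathbb E\psi^2=(1+mb^2)\pi^2/6<4.$$
Integration by parts gives $\mathbb E[\psi\{Y_s-\mathbb E(Y_s\mid Y_S)\}]=-1$. As in the van Trees inequality, Cauchy–Schwarz yields $\mathbb E\operatorname{Var}(Y_s\mid Y_S)>1/4$.

Let $Z=xY_s+x'Y_{s'}+w^TY_S$. Conditioning on $Y_S$ shows that $x^2+x'^2\le4\|Z\|_2^2$. Also,
$$|w|\le\|w^TY_S\|_2\le\|Z\|_2+|x|+|x'|\le(1+2\sqrt2)\|Z\|_2.$$
So $x^2+x'^2+|w|^2\le20\|Z\|_2^2$, as required. ∎

Finally, we give the two examples mentioned in the introduction. The root search of Wang and Drton repeatedly selects the unordered node that minimizes $\min_C\max_u|\tau_{v.C\to u}|$. Here $C$ consists of at most $J$ ordered nodes, $u$ ranges over the other unordered nodes, and for $K=3$,
$$\tau_{v.C\to u}=\mathbb E(Y_{v.C}^2Y_u)\,\mathbb E(Y_{v.C}^2)-\mathbb E(Y_{v.C}^3)\,\mathbb E(Y_{v.C}Y_u).$$

**Proposition 1.** *(1) For each $J$, there is a $b>0$ such that, for every $p\ge3$, one arbitrary equation can make this root search reverse $p-2$ edges of weight $b$, even with exact moments. Conditions (C1)–(C4) hold with constants that do not depend on $p$.*

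*(2) Suppose (C4) is replaced by the assumption of Gaussian errors with equal variances, which identifies an exact model (Peters and Bühlmann, 2014). Then one distribution can have two approximations with $\Delta=1/3$ whose graphs are opposite chains on all $p$ nodes.*

*Proof.* (1) Let the errors be centered standard exponential variables, and set
$$Y_1=\varepsilon_1,\qquad Y_2=Y_1^2-2Y_1-1+\varepsilon_2,\qquad Y_v=bY_1+\varepsilon_v\quad(v\ge3).$$
Let $C\subseteq\{3,\dots,p\}$. At $b=0$, direct calculation gives $\tau_{1.C\to2}=4$ and $\tau_{2.C\to1}=80$, while $\tau_{v.C\to u}=0$ for $v\ge3$. The covariance matrix is then diagonal, with entries at least $1$.

By symmetry, these parameters and the submatrices in (C2) form a finite list of continuous functions of $b$, and the list does not depend on $p$. For small $b$, the search therefore selects all of $3,\dots,p$ before nodes $1$ and $2$.

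(2) Let the errors be standard normal. Set $Y_v=Y_{v-1}/2+\varepsilon_v$ for $v\ge2$, and $Y_1=\varepsilon_1+\zeta_1$ with an independent $\zeta_1\sim N(0,1/3)$. This is a stationary Gaussian sequence, so its law is invariant under reversal. ∎

## 10 Discussion

The graph of $\hat B$ need not be acyclic. If an ordering is wanted, choose one that minimizes the sum of $\hat\beta_{vu}^2$ over backward edges. By the triangle inequality, the sum of $\beta_{vu}^2$ over its backward edges is at most $4\|\hat B-B\|_F^2$. This step is a feedback arc set problem, and we do not claim that it is efficient.

The rates in Theorem 3 are sharp for fixed $(J,K,M,\lambda,\kappa)$ in the range of Theorem 5. Our constant grows at least exponentially in $J$, so for exact models we do not match the dependence on $J$ obtained by Oh, Han and Park (2025). Whether the sharp rate can be combined with the polynomial constants of Theorem 4 remains open.

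The results bound the number of wrong parent sets without saying which they are. Theorem 5(2) shows that the data cannot always say. A hidden factor that acts strongly on every equation has $\Delta$ of order $p$, and must still be modeled explicitly.
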